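\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\1{\mathbf{1}}
\def\BC{\mathcal{B}}
\def\FC{\mathcal{F}}
\def\HC{\mathcal{H}}
\def\om{\omega}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\epsilon}
\def\La{\Lambda}
\def\Rad{\mathrm{Rad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{The evolutionary game of pressure with many strategies: exact rates in the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how far the convergence rates in Kolokoltsov's game of pressure can be improved when the $N$ small players interact by pairwise imitation and have many strategies. The horizon is finite, and the finite and limiting systems start from the same state. For weakly Lipschitz payoffs on an $n$-dimensional cube, the worst error has order $N^{-1/2}$, $(\log N/N)^{1/2}$ or $N^{-1/n}$, according as $n=1$, $n=2$ or $n\ge 3$. In each dimension a single game attains this order, even on a smooth linear observable.

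We then take a forward-looking principal, and payoffs that, together with their first variational derivatives, are bounded and Lipschitz in her action and in the total variation norm. As $N\to\infty$, the worst error in her value has exact order $\gamma_2(\mathcal{B})/\sqrt N$, where $\gamma_2(\mathcal{B})$ is Talagrand's functional of her action space, normalized to diameter one. The constants depend neither on the strategy space nor on the number (at least two) of her decisions. This gives $\sqrt{\log K/N}$ for $K$ unrelated actions and $\sqrt{r/N}$ for an $r$-dimensional ball of actions.
\end{abstract}

\section{Introduction}

\subsection{Aims and content of the paper}

In the game of pressure introduced by Kolokoltsov \cite{Ko}, a principal (an inspector, say) acts on $N$ small players who copy better paid strategies from each other. To make the model tractable one replaces their Markov chain by a kinetic equation, and \cite{Ko} estimates the resulting error on a finite horizon.

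Suppose the strategies fill a compact subset of $\R^n$ and the payoffs are weakly Lipschitz. Theorem 2.4(i) of \cite{Ko} gives the rate $N^{-1/(n+2)}$ for smooth observables and $N^{-1/(2n+3)}$ for Lipschitz ones. For a principal who plans ahead and takes $m$ decisions, Theorem 3.1 there and the subsequent remark give $(m/N)^{1/3}$ for finitely many strategies and $(m/N)^{1/(2n+3)}$ in dimension $n$. Theorem 2.4(ii) stands apart: two derivatives in the total variation norm yield $1/N$ in every dimension. This estimate does not pass to the planning principal, because maximization destroys smoothness.

We answer two questions raised by these results.

1) Is the dependence on $n$ real? It is, and the exact rate is
\[
\rho_1(N)=N^{-1/2},\qquad \rho_2(N)=(\log N/N)^{1/2},\qquad \rho_n(N)=N^{-1/n}\quad (n\ge 3).
\]
For each $n$ we construct one weakly Lipschitz game in which the expectation of a smooth linear observable is wrong by $c\rho_n(N)$ for all large $N$. The two systems start from the same state, so none of this error comes from the initial data. The same rate is exact for the planning principal, uniformly in $m\ge2$.

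2) What does smoothness give to the planning principal? We assume that the payoffs and their first variational derivatives are bounded, Lipschitz in total variation, and Lipschitz in the action, which ranges over a compact metric space $\BC$ of diameter one. We show that the error in her value is at most $C\ga_2(\BC)/\sqrt N$, for every strategy space and every $m$. Here $\ga_2$ is Talagrand's functional, which for a Euclidean set is comparable to its Gaussian mean width. For every $\BC$ with $\ga_2(\BC)<\infty$ we construct a game attaining this order for $m\ge2$ and large $N$. Thus the error is governed by the choices of the principal, however rich the choices of the small players are.

The next two subsections review the literature and explain the examples in words. Section \ref{secbest} treats the best response principal and builds the population used in all the lower bounds. Section \ref{secforward} treats the forward-looking principal. Notations and quoted results are collected in the Appendix.

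We leave three questions open. (1) Our upper bound for smooth payoffs uses the multiplicative form of imitation. We do not know whether it survives mutation or the formation of coalitions. (2) It fails if the derivative is only H\"older continuous with exponent $\alpha<1/2$ (Remark \ref{remholder}), but the range $1/2\le\alpha<1$ is not settled. (3) We do not study the dependence of the constants on the horizon.

\subsection{Related work on rates of convergence}

For finitely many states the rate $N^{-1/2}$ is classical. Gast \cite{Ga} showed that expectations converge at rate $1/N$ for smooth drifts and that this can fail for Lipschitz ones. Our first example uses the familiar mechanism behind this failure, a kink that turns noise into drift.

Gast, Gaujal and Le Boudec \cite{GGL} studied a central controller of a finite-state population. We borrow their device of feeding the actions taken in the finite system into the limiting equation. Cecchin and Kolokoltsov \cite{CK} applied it to coalition building, and the theory of \cite{Ko} is developed further in the book \cite{KM}. Cecchin \cite{Ce} proved the rate $N^{-1/2}$ for mean field control with a fixed finite state space.

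For continuous state spaces, the general estimates of Motte and Pham \cite{MP} are expressed through the speed of convergence of empirical measures. The same is true of Borghi's estimates \cite{Bo} for replicator-mutator particle systems. For a uniform sample from a cube this speed is $\rho_n(N)$, see \cite{Du}, \cite{AKT}. Our Lipschitz upper bound belongs to this line and is a direct application of the Fourier method of Bobkov and Ledoux \cite{BL}. Our contribution there is the lower bound, for a linear observable and identical initial states.

The work closest to ours is that of Daudin, Delarue and Jackson \cite{DDJ} on individually controlled diffusions. They show that Wasserstein-Lipschitz costs can force an error $N^{-1/n}$. They obtain $N^{-1/2}$ when the data are regular in a negative Sobolev norm whose order grows with $n$. Our smoothness condition asks for no regularity in the strategy variable, and our constants contain no dimension. We know of no earlier result that identifies the error with a functional of the action space.

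The tools for this identification are Talagrand's \cite{Ta87}, \cite{Ta05}. The way we propagate Gaussian width along the flow resembles the layer-by-layer complexity bounds of learning theory, see \cite{BM}, \cite{Ma}.

\subsection{Informal description of the examples}

Half of the players start with a poorly paid strategy. The others are spread over many equally well paid strategies, arranged in two mirror images. The poorly paid gradually copy the well paid. In the kinetic equation the symmetry is preserved exactly, while in the finite population each act of copying falls on one side or the other.

In the first example the principal measures the asymmetry and increases her pressure accordingly. She never does so in the limit. In the finite game she reacts to fluctuations of either sign, and so speeds up the conversion. In the other examples she does not influence the players at all. Each of her actions is a bet on one pattern of asymmetry. All bets are worth zero in the limit, but in the finite game she can look first and then choose the best.

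One might expect a principal who also steers the population, and revises her action very often, to gain much more, since she has exponentially many plans. Theorem \ref{thupper} shows that for smooth payoffs her gain has the same worst-case order.

\section{The best response principal}
\label{secbest}

\subsection{The setting and the exact rate}

Let $Z$ be the set of strategies and $(\BC,\varrho)$ a compact metric space of actions. The state is the empirical measure $\mu$ of the $N\ge4$ players. Under the action $b$, a player at $z$ adopts the strategy $z'$ of any given other player at rate
\[
\frac1N\,\big(R(z',\mu,b)-R(z,\mu,b)\big)^+ .
\]
This is the model of \cite{Ko}, with its rate constant absorbed in $R$. All payoffs are continuous in $b$, and $|R|\le\om$ for some $\om\ge1$.

A policy is a predictable $\BC$-valued process $b_t$. The state $X_t$ starts from a deterministic $X_0$. It jumps at total rate at most $\om N$, each jump has norm $2/N$, and
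\begin{equation}
\label{eqchain}
X_t=X_0+\int_0^tF(X_s,b_s)\,ds+M_t,\qquad
F(\mu,b)=\big[R(\cdot,\mu,b)-(R(\cdot,\mu,b),\mu)\big]\mu ,
\end{equation}
where $M$ is a martingale and $\|F\|\le2\om$. We compare $X_t$ with the solution of the kinetic equation driven by the same actions,
\begin{equation}
\label{eqkin}
\dot\mu_t=F(\mu_t,b_t),\qquad \mu_0=X_0 .
\end{equation}
Both evolutions stay on the finite support of $X_0$. The weak Lipschitz condition reads as follows.

\medskip
\noindent{\bf (L)} $Z$ is a compact subset of $[-1,1]^n$, and for all $z,\mu,\nu,b$
\[
\|R(\cdot,\mu,b)\|_{bLip}\le\om,\qquad |R(z,\mu,b)-R(z,\nu,b)|\le\om\|\mu-\nu\|_* .
\]

A best response principal with payoff $B(\mu,b)$ always plays its maximizer $b^*(\mu)$. Substituting $b^*$ into $R$ gives a game with a single action. In the next theorem \eqref{eqchain}, \eqref{eqkin} and (L) refer to that game. Up to scaling, (L) then follows from the hypotheses of Theorem 2.4(i) of \cite{Ko}, with $b^*$ independent of $N$.

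\begin{theorem}
\label{thbest}
(i) Under (L), if $|g(\mu)-g(\nu)|\le\|\mu-\nu\|_*$ for all $\mu,\nu$, then
\[
|\E g(X_t)-g(\mu_t)|\le C(n,\om,T)\,\rho_n(N),\qquad t\le T .
\]

(ii) Let $n\ge1$, $Z=[-1,1]^n$ and $\BC=[0,1]$. There exist a smooth function $\psi$ on $Z$, a payoff $B$ that is smooth and strictly concave in $b$ with a weakly Lipschitz best response, and a weakly convergent sequence of initial states, such that for $R(z,\mu,b)=(1+b)\psi(z)$ and every $t>0$
\[
\liminf_{N\to\infty}\frac{\E(\psi,X_t)-(\psi,\mu_t)}{\rho_n(N)}>0 .
\]
\end{theorem}

\begin{remark}
In particular, smooth observables have the same worst-case rate as Lipschitz ones.
\end{remark}

\begin{proof}[Proof of (i)]
We argue for any action space and any policy. Since $\|fg\|_{bLip}\le\|f\|_{bLip}\|g\|_{bLip}$, condition (L) gives
\[
\|F(\mu,b)-F(\nu,b)\|_*\le5\om\|\mu-\nu\|_* .
\]
Subtract \eqref{eqkin} from \eqref{eqchain}. Lemma \ref{lemfourier} of the Appendix and Gronwall's lemma yield
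\begin{equation}
\label{eqstrong}
\sup_{t\le T}\E\|X_t-\mu_t\|_*\le C(n,\om,T)\rho_n(N),
\end{equation}
which implies (i).
\end{proof}

\subsection{A symmetric population}
\label{secexample}

Let $Z=[-1,1]^n$ and $Q=[1/2,1]^n$. Fix a smooth even function $\psi:Z\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ on $Q$. Put $N_0=\lfloor N/4\rfloor$ and choose points $z_1,\dots,z_{N_0}\in Q$, repetitions being allowed. Initially one player is placed at each $z_i$, one at each $-z_i$, and the others at the origin.

Let the payoff be $\psi(z)$ times a factor in $[1,2]$ that may depend on the state. Then only players at the origin move, and each mover copies a uniformly chosen player outside the origin. Let $\theta_k$ be the time of the $k$th jump and $\nu_k$ the state after it, with $\nu_0=X_0$. The law of the sequence $(\nu_k)$ does not depend on the factor.

For $k\le N_0$, the jump rate in the state $\nu_k$ is at least $(2N_0+k)(N-2N_0-k)/N\ge N/16$. By Markov's inequality,
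\begin{equation}
\label{eqclock}
\P(\theta_k\le t\mid \nu_0,\nu_1,\dots)\ge\frac12
\qquad\text{for } k\le k_t:=\min(N_0,\lfloor tN/32\rfloor).
\end{equation}

For a bounded class $\FC$ of odd functions on $Z$, set
\[
D_{\FC}(\mu)=\sup_{f\in\FC}(f,\mu),\qquad
\Rad_l(\FC)=\E\sup_{f\in\FC}\sum_{j=1}^l\ep_jf(U_j).
\]
Here the $\ep_j$ are random signs, the $U_j$ are uniform on the list $z_1,\dots,z_{N_0}$, and all are independent.

\begin{lemma}
\label{lemurn}
If $0\le l\le N_0$ and $2l\le k\le N-2N_0$, then $\E D_{\FC}(\nu_k)\ge \Rad_l(\FC)/(2N)\ge0$.
\end{lemma}

\begin{proof}
Call a mover a founder if she copies one of the $2N_0$ players who started outside the origin. The $j$th mover is a founder with probability $2N_0/(2N_0+j-1)$, independently of the others. This is at least $1/2$ for $j\le2l$. So with probability at least $1/2$ there are at least $l$ founders among the first $k$ movers.

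Condition on the set of founders and on whom the other movers copy. The positions of the founders are then independent and distributed as $\ep_jU_j$. Since $\nu_0$ is symmetric,
\[
N(f,\nu_k)=\sum_js_j\ep_jf(U_j)\qquad\text{for odd } f,
\]
where $s_j\ge1$ counts the $j$th founder together with her direct and indirect imitators.

The expected supremum of this sum over $\FC$ is convex and even in each $s_j$, and hence nondecreasing for $s_j\ge0$. It is therefore nonnegative, and it is at least $\Rad_l(\FC)$ when there are at least $l$ founders.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thbest}(ii)]
Let $\FC_0$ be the class of odd functions with $\|f\|_{bLip}\le1$. Put $D=D_{\FC_0}$ and $B(\mu,b)=-(b-D(\mu))^2$. Then $b^*=D$ takes values in $[0,1]$, is weakly Lipschitz, and vanishes on symmetric measures.

Divide $Q$ into $\lfloor N_0^{1/n}\rfloor^n$ equal cubes. Let the $z_i$ be their centres, completed by $O(N^{1-1/n})$ further distinct points. The initial states converge weakly, and $U_j$ can be coupled with a uniform point of $Q$ at expected distance at most $CN^{-1/n}$.

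We first estimate $\Rad_l(\FC_0)$. Let $\|f\|_{bLip}\le1$. The function equal to $f$ on $Q$ and to $0$ on $-Q$ has a $1$-Lipschitz extension $\tilde f$ to $Z$ that is bounded by $1$. Then $(\tilde f(z)-\tilde f(-z))/4$ belongs to $\FC_0$ and equals $f/4$ on $Q$. By the coupling and \eqref{eqakt},
\[
4\,\Rad_l(\FC_0)\ge\E\Big\|\sum_{j\le l}\ep_j\de_{U_j}\Big\|_*\ge l\,\big(c\rho_n(l)-CN^{-1/n}\big).
\]
Take $l=\lfloor\eta N\rfloor$. For $n\le2$ the last term is negligible, and for $n\ge3$ we have $\rho_n(l)\ge(\eta N)^{-1/n}$. Thus for every sufficiently small $\eta>0$,
\begin{equation}
\label{eqrad}
\liminf_{N\to\infty}\frac{\Rad_{\lfloor\eta N\rfloor}(\FC_0)}{N\rho_n(N)}>0 .
\end{equation}

We now compare the two evolutions. The kinetic solution stays symmetric, so $b^*(\mu_t)=0$ and $y=(\psi,\mu_t)$ solves $\dot y=y(1-y)$. In the chain, $Y_s=(\psi,X_s)$ increases by $1/N$ at rate $\lambda_s=N(1+D(X_s))Y_s(1-Y_s)$. Put
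\[
u(s,y)=\frac{ye^{t-s}}{1-y+ye^{t-s}},\qquad 0\le s\le t,\quad 0\le y\le1 .
\]
Then $u(t,y)=y$, $u(0,Y_0)=(\psi,\mu_t)$ and $\partial_su+y(1-y)\partial_yu=0$. Moreover $\partial_yu\ge e^{-t}$, and $\partial_y^2u$ is bounded. Dynkin's formula gives
\begin{align}
\E Y_t-(\psi,\mu_t)
&\ge e^{-t}\,\E\int_0^tD(X_s)Y_s(1-Y_s)\,ds-\frac CN \notag\\
&\ge\frac{e^{-t}}{2N}\,\E\int_0^tD(X_s)\lambda_s\,ds-\frac CN \notag\\
&=\frac{e^{-t}}{2N}\sum_k\E\big[D(\nu_k)\1_{\theta_{k+1}\le t}\big]-\frac CN \notag\\
&\ge\frac{e^{-t}}{4N}\sum_{k<k_t}\E D(\nu_k)-\frac CN ,
\label{eqrect}
\end{align}
where the last step uses \eqref{eqclock}.

Choose $\eta$ so small that \eqref{eqrad} holds and $l=\lfloor\eta N\rfloor\le k_t/4$ for large $N$. By Lemma \ref{lemurn}, at least $k_t/2$ terms of the last sum are at least $\Rad_l(\FC_0)/(2N)$. Since $k_t$ has order $N$ and $1/N=o(\rho_n(N))$, the result follows.
\end{proof}

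\begin{remark}
\label{remholder}
The same population shows that one derivative in total variation is not enough in Theorem 2.4(ii) of \cite{Ko}. For $0\le\alpha<1$ replace $D$ by
\[
D_\alpha(\mu)=\frac12\sum_z\big|\mu\{z\}-\mu\{-z\}\big|^{1+\alpha}.
\]
This functional is not weakly continuous. In total variation it is Lipschitz, and for $\alpha>0$ it has an $\alpha$-H\"older derivative. On $N$-player states $D_\alpha\ge N^{-\alpha}D_{\FC}$, where $\FC$ consists of all odd functions bounded by $1$. Counting the points drawn exactly once gives $\Rad_l(\FC)\ge l(1-1/N_0)^{l-1}\ge l/e$ for $l\le N_0$. By \eqref{eqrect} and Lemma \ref{lemurn}, the error is at least $cN^{-\alpha}$ for large $N$. For $\alpha=0$ it does not tend to zero.
\end{remark}

\section{The forward-looking principal}
\label{secforward}

\subsection{Lipschitz payoffs}

Let $T=m\tau$. At time $k\tau$ the principal observes the past and chooses an action $a_k$, which is in force on $(k\tau,(k+1)\tau]$. Her reward is
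\[
\tau\sum_{k=0}^{m-1}B(X_{k\tau},a_k)+V_0(X_T).
\]
Let $V^N$ be the supremum of its expectation. Let $V$ be the supremum, over deterministic sequences of actions, of the same expression with $\mu_t$ in place of $X_t$.

For a function $\Phi$ of the state and the action, put
\[
\Delta_t(\Phi)=\sup_{a\in\BC}|\Phi(X_t,a)-\Phi(\mu_t,a)| .
\]
Along every realization of a policy, the reward computed from $\mu_t$ is at most $V$. Conversely, every deterministic sequence is a policy. Hence
\begin{equation}
\label{eqvalue}
|V^N-V|\le\sup_{\text{policies}}\Big[T\sup_{t\le T}\E\Delta_t(B)+\E\Delta_T(V_0)\Big].
\end{equation}

\begin{theorem}
\label{thforward}
(i) Assume (L), and let $B(\cdot,b)$ and $V_0$ be $\om$-Lipschitz for $\|\cdot\|_*$, for every $b$. Then $|V^N-V|\le C(n,\om,T)\rho_n(N)$ for all $m$.

(ii) For each $n$ there is such a game, with $\BC=[0,1]$, $R=\psi$, $V_0=0$, and $B$ jointly continuous and linear in $\mu$, for which suitable initial states give, for every $T>0$,
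\[
\liminf_{N\to\infty}\ \inf_{m\ge2}\frac{V^N-V}{\rho_n(N)}>0 .
\]
\end{theorem}

\begin{proof}
Statement (i) follows from \eqref{eqstrong} and \eqref{eqvalue}.

For (ii) we use the population of Subsection \ref{secexample}. Given any bounded family $\FC=\{\phi_b:b\in\BC\}$ of odd functions, continuous in $b$, take
\begin{equation}
\label{eqbet}
R(z,\mu,b)=\psi(z),\qquad B(\mu,b)=(\phi_b,\mu),\qquad V_0=0 .
\end{equation}
By symmetry $V=0$. The actions do not affect the chain, so $V^N=\tau\sum_{k<m}\E D_{\FC}(X_{k\tau})$.

The jump times are now independent of $(\nu_k)$. Thus all terms of this sum are nonnegative by Lemma \ref{lemurn}. For $m\ge2$, at least $m/3$ of them have $k\tau\ge T/2$. Applying \eqref{eqclock} and Lemma \ref{lemurn} to these terms gives
\begin{equation}
\label{eqgain}
V^N-V\ge\frac{T}{12N}\,\Rad_l(\FC)\qquad\text{whenever } 2l\le k_{T/2}.
\end{equation}

The class $\FC_0$ is compact and convex in $C(Z)$. By the Hahn--Mazurkiewicz theorem it is the image of $[0,1]$ under a continuous map $b\mapsto\phi_b$. With this family and the points $z_i$ of the preceding proof, (ii) follows from \eqref{eqgain} and \eqref{eqrad}.
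\end{proof}

\subsection{Smooth payoffs: the lower bound}

The last example is linear in $\mu$. So smoothness in $\mu$ can help only in combination with a quantitative condition on the dependence on the action. From now on $Z$ is an arbitrary set and $(\BC,\varrho)$ has diameter $1$.

\medskip
\noindent{\bf (S)} Each of the functions $\Phi=R(z,\cdot,\cdot)$, $B$, $V_0$ has a variational derivative $\Phi'$. For all finitely supported probability measures $\mu,\nu$ and all actions $a,b$,
\begin{gather*}
|\Phi(\mu,b)|\le\om,\qquad \|\Phi'(\mu,b)\|\le\om,\qquad |\Phi(\mu,a)-\Phi(\mu,b)|\le\om\varrho(a,b),\\
\|\Phi'(\mu,a)-\Phi'(\nu,b)\|\le\om\big(\|\mu-\nu\|+\varrho(a,b)\big).
\end{gather*}

As regards $\mu$, this is implied by two bounded derivatives in total variation, the type of hypothesis used in Theorem 2.4(ii) of \cite{Ko}. Nothing is asked about the dependence on $z$. For instance, $R(z,\mu,b)=\int A(z,z',b)\mu(dz')$ qualifies whenever $A$ is bounded and uniformly Lipschitz in $b$.

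The functional $\ga_2$ and its properties (T1)--(T4) are recalled in Appendix \ref{secgamma}.

\begin{theorem}
\label{thlower}
Let $\BC$ be a compact metric space of diameter $1$, and let $\Gamma\le\ga_2(\BC)$ be a finite positive number. There exist a game with finitely many strategies, satisfying (S) with $\om=1$, and initial states such that for every $T>0$
\[
\liminf_{N\to\infty}\ \inf_{m\ge2}\sqrt N\,(V^N-V)\ge c(T)\,\Gamma .
\]
The constant $c(T)>0$ depends only on $T$.
\end{theorem}

\begin{proof}
By (T4) there are a finite set $A\subset\BC$ and an ultrametric $u$ on $A$ with $c\varrho\le u\le\varrho$ and $\ga_2(A,\varrho)\ge c\Gamma$. For each $k\ge0$ the relation $u(a,b)<2^{-k}$ is an equivalence on $A$. Write $[b]_k$ for the class of $b$, and take $k^*$ so large that all classes at level $k^*$ are points. Attach independent random signs to the classes at each level, and put
\[
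f(b)=\frac14\sum_{k=0}^{k^*}2^{-k}\ep_{k,[b]_k},\qquad b\in A .
\]
If $k$ is the first level separating $a$ from $b$, then $2^{-k}\le u(a,b)<2^{1-k}$. Therefore
\begin{equation}
\label{eqtree}
|f(a)-f(b)|\le\varrho(a,b),\qquad \E|f(a)-f(b)|^2\ge u(a,b)^2/32 .
\end{equation}

List the realizations $f_1,\dots,f_{d_0}$ of $f$, one for each choice of signs. Extend each to a $1$-Lipschitz function on $\BC$ and subtract its value at a fixed action, so that $|f_i|\le1$. Take distinct points $\zeta_1,\dots,\zeta_{d_0}\in[1/2,1]$, and set
\[
Z=\{0,\pm\zeta_1,\dots,\pm\zeta_{d_0}\},\qquad \phi_b(0)=0,\qquad \phi_b(\pm\zeta_i)=\pm f_i(b).
\]
The game \eqref{eqbet} satisfies (S) with $\om=1$. Let the list $z_1,\dots,z_{N_0}$ run cyclically through the $\zeta_i$, and take $l=\lfloor k_{T/2}/2\rfloor$.

As $N\to\infty$, the law of $U_j$ tends to the uniform law on the $\zeta_i$. The vector
\[
\Big(l^{-1/2}\sum_{j\le l}\ep_j\phi_b(U_j)\Big)_{b\in A}
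\]
has bounded second moments and converges in law to a centred Gaussian vector $(G_b)$ with $\E|G_a-G_b|^2=\E|f(a)-f(b)|^2$. By \eqref{eqtree}, (T1) and (T3),
\[
\liminf_{N\to\infty}l^{-1/2}\Rad_l(\FC)\ge\E\max_{b\in A}G_b\ge c'\Gamma ,
\]
with a universal $c'>0$. The ratio $l/N$ has a positive limit depending only on $T$, so \eqref{eqgain} completes the proof.
\end{proof}

\subsection{Smooth payoffs: the matching upper bound}

\begin{theorem}
\label{thupper}
Let $\BC$ be a compact metric space of diameter $1$, and assume (S). Then for every set $Z$, every initial state and all $N$ and $m$,
\[
|V^N-V|\le C(\om,T)\,\frac{\ga_2(\BC)}{\sqrt N}.
\]
Moreover, for every predictable policy, every $t\le T$ and each of the functions $\Phi$ in (S),
\begin{equation}
\label{eqmain}
\E\Delta_t(\Phi)\le C(\om,T)\,\frac{\ga_2(\BC)}{\sqrt N}.
\end{equation}
\end{theorem}

\begin{remark}
(i) By Theorems \ref{thlower} and \ref{thupper}, a bound $C/\sqrt N$ valid for all games satisfying (S) with a given $\om$ exists if and only if $\ga_2(\BC)<\infty$. For $K$ actions at mutual distance $1$, $\ga_2(\BC)$ has order $\sqrt{\log K}$. For a Euclidean ball of dimension $r$ it has order $\sqrt r$.

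(ii) By \eqref{eqmain}, a plan that is optimal for the kinetic equation loses $O(\ga_2(\BC)/\sqrt N)$ in the finite game. In the game of Theorem \ref{thlower}, every plan fixed in advance earns zero in expectation. So under (S) this is also the exact worst-case order of the gain from observing the population.
\end{remark}

Two difficulties have to be overcome. The distance $\|X_t-\mu_t\|$ can be of order one (Remark \ref{remholder}), so we cannot linearize around $\mu_t$. Also, a union bound over all plans would bring in $m$. We use instead the fact that a plan acts on the kinetic equation only through the cumulative payoffs of the strategies, and that these form a set of small Gaussian width.

In the rest of the section $\ga=\ga_2(\BC)$ is finite; note that $\ga\ge1/2$. Constants $C$ depend only on $\om$ and $T$. We identify the support of $X_0$ with $\{1,\dots,d\}$, write $x^0=X_0$, and regard $R(x,b)$ as a vector in $\R^d$. Products and exponentials of vectors are taken coordinatewise. Put
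\[
|h|_0=\Big(\sum_ix_i^0h_i^2\Big)^{1/2},\qquad \Theta_hx=\frac{e^hx}{(e^h,x)} .
\]
If $x$ is a probability vector and $h,h'$ are bounded by $2\om T$, then
\begin{equation}
\label{eqtilt}
|(e^h,x)-(e^{h'},x)|+\|\Theta_hx-\Theta_{h'}x\|\le C\sum_ix_i|h_i-h'_i| .
\end{equation}

For a measurable plan $\beta:[0,T]\to\BC$, the solution of \eqref{eqkin} is
\[
\mu_t^\beta=\Theta_{h_t^\beta}x^0,\qquad\text{where } h^\beta_t=\int_0^tR(\mu_s^\beta,\beta_s)\,ds .
\]
Let $\HC_t$ be the set of all $h_t^\beta$. Let $P_t=\HC_t\times\BC$, with the metric $|h-h'|_0+\varrho(a,a')$. For $p=(h,a)\in P_t$ put $\hat R(p)=R(\Theta_hx^0,a)$. By (S) and \eqref{eqtilt}, the map $\hat R$ is $C$-Lipschitz from $P_t$ to $\R^d$ with the sup-norm. Every $h\in\HC_t$ has the form
\begin{equation}
\label{eqhull}
h=\int_0^t\hat R(p_s)\,ds,\qquad p_s\in P_s .
\end{equation}
The sets $\HC_t$ depend continuously on $t$ in the Hausdorff metric, so the suprema below are measurable in the time variables.

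\begin{lemma}
\label{lemwidth}
For all $t\le T$ one has $\ga_2(P_t)\le C\ga$.
\end{lemma}

\begin{proof}
Let $w$ denote Gaussian width in the Euclidean space $(\R^d,|\cdot|_0)$. By \eqref{eqhull},
\[
w(\HC_t)\le\int_0^tw(\hat R(P_s))\,ds .
\]
The sup-norm dominates $|\cdot|_0$. So (T1) and (T3) give
\[
w(\hat R(P_s))\le C\ga_2(P_s)\le C\big(w(\HC_s)+\ga\big).
\]
Gronwall's lemma yields $w(\HC_t)\le C\ga$, and the last inequality then bounds $\ga_2(P_t)$.
\end{proof}

Next we control the density of $X_t$ with respect to $x^0$. Let $n_i=Nx_i^0\ge1$. Define $q_{t,i}$ as $1$ plus $1/n_i$ times the number of switches into strategy $i$ up to time $t$. Put $\La_t=|q_t|_0$, and let $J_t$ be the total number of jumps. Then $\La_t$ is nondecreasing and $X_{t,i}\le x_i^0q_{t,i}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eqdensity}
1+J_t/N\le\La_t,\qquad \sum_iX_{t,i}|v_i|\le\La_t|v|_0\quad(v\in\R^d).
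\end{equation}

\begin{lemma}
\label{lemdensity}
(i) $\E\La_T^8\le C$.

(ii) Let $L\ge1$. Let $\phi_s$ be a predictable $\R^d$-valued process, bounded in sup-norm by a constant $\sigma>0$ and vanishing when $\La_{s-}>L$. Then for $t\le T$ and $u>0$,
\[
\P\Big(\Big|\int_0^t(\phi_s,dM_s)\Big|\ge u\Big)\le2\exp\Big(-\frac{Nu^2}{CL\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
(i) Each player is copied at total rate at most $2\om$. So $q_i$ increases by $1/n_i\le q_i$ at rate at most $2\om n_iq_i$. Each such jump increases $q_i^8$ by at most $8(2q_i)^7/n_i$. Hence $\E q_{T,i}^8\le C$ by Gronwall's lemma. Jensen's inequality gives $\La_T^8\le\sum_ix_i^0q_{T,i}^8$.

(ii) The integral is a martingale with jumps at most $2\sigma/N$ and predictable quadratic variation at most $4\sigma^2\om T/N$. By \eqref{eqdensity}, at most $LN$ jumps of $X$ contribute to it. Its absolute value is therefore at most $2\sigma(L+\om T)$. For $u$ up to this bound the claim follows from \eqref{eqbern}, and for larger $u$ the probability is zero.
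\end{proof}

\begin{proof}[Proof of Theorem \ref{thupper}]
By \eqref{eqvalue} it suffices to prove \eqref{eqmain}. Fix a policy and let $h_s=\int_0^sR(\mu_v,b_v)\,dv$. This process is continuous and adapted, and $h_s\in\HC_s$ on every path. Fix also $t$ and $\Phi$.

\medskip
{\it Step 1: a pathwise comparison.} For $p=(h,a)\in P_t$ and $s\le t$, put
\[
W_s^p(x)=\Phi(y,a),\qquad y=\Theta_{h-h_s}x .
\]
Its gradient in $x$ is $G_s^p(x)=e^hH_s^p(x)$, where
\[
H_s^p(x)=\frac{e^{-h_s}}{(e^{h-h_s},x)}\,\big[\Phi'(y,a)-(\Phi'(y,a),y)\big].
\]
Direct calculation gives, for almost every $s$,
\[
(G_s^p(x),x)=0,\qquad \partial_sW_s^p(x)=-\sum_ix_iG^p_{s,i}(x)R_i(\mu_s,b_s).
\]
By (S), the vectors $G_s^p$ and $H_s^p$ are bounded by $C$. They are also $C$-Lipschitz in $x$, from total variation to the sup-norm. Hence a jump of $X$ changes $W_s^p(X_s)$ by $(G_s^p(X_{s-}),X_s-X_{s-})$, up to an error $C/N^2$. Summing over the jumps and using \eqref{eqchain}, we obtain
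\begin{align*}
W_t^p(X_t)-W_0^p(x^0)
={}&\int_0^t\sum_iX_{s,i}G^p_{s,i}(X_s)\big[R_i(X_s,b_s)-R_i(\mu_s,b_s)\big]ds\\
&+\int_0^t\big(G_s^p(X_{s-}),dM_s\big)+O(J_t/N^2).
\end{align*}
The martingale $M$ has finite variation, so this identity holds on each path for all $p$ simultaneously. We may thus take $h=h_t$, which turns the left side into $\Phi(X_t,a)-\Phi(\mu_t,a)$. Put
\[
\mathcal{E}_s=\sum_iX_{s,i}\Delta_s(R_i),\qquad
\xi_t(\Phi)=\sup_{p\in P_t}\Big|\int_0^t\big(e^hH_s^p(X_{s-}),dM_s\big)\Big| .
\]
We have shown that
\begin{equation}
\label{eqpath}
\Delta_t(\Phi)\le C\int_0^t\mathcal{E}_s\,ds+\xi_t(\Phi)+CJ_t/N^2 .
\end{equation}

\medskip
{\it Step 2: the noise.} We claim that
\begin{equation}
\label{eqnoise}
\|\xi_t(\Phi)\|_{L^2}\le C\ga/\sqrt N .
\end{equation}
For $L\ge1$, let $\xi^L$ be defined as $\xi_t(\Phi)$ but with the factor $\1_{\La_{s-}\le L}$ inserted in the integral. When $\La_{s-}\le L$, condition (S), \eqref{eqtilt} and \eqref{eqdensity} show that $p\mapsto H_s^p(X_{s-})$ is $CL$-Lipschitz from $P_t$ to the sup-norm.

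The factor $e^h$ need not have this property, so we expand it. By \eqref{eqhull},
\[
e^h=\sum_{k\ge0}\frac1{k!}\int_{[0,t]^k}\hat R(p_{v_1})\cdots\hat R(p_{v_k})\,dv .
\]
Consequently
\begin{equation}
\label{eqseries}
\xi^L\le\sum_{k\ge0}\frac1{k!}\int_{[0,t]^k}\sup_{\Pi_v}|I_k|\,dv ,
\end{equation}
where $\Pi_v=P_t\times P_{v_1}\times\dots\times P_{v_k}$ carries the sum of the metrics, and
\[
I_k(p,p_1,\dots,p_k)=\int_0^t\1_{\La_{s-}\le L}\,\big(\hat R(p_1)\cdots\hat R(p_k)H_s^p(X_{s-}),dM_s\big).
\]

The set $\Pi_v$ and its metric are deterministic. By Lemma \ref{lemwidth} and (T1), $\ga_2(\Pi_v)\le C(k+1)^{3/2}\ga$. At each point of $\Pi_v$ the integrand is predictable. In the sup-norm it is bounded by $C\om^k$ and is $CL\om^k$-Lipschitz on $\Pi_v$. Apply Lemma \ref{lemdensity}(ii) to the increments of $I_k$ and to its value at one point. Then (T2) gives
\[
\Big\|\sup_{\Pi_v}|I_k|\Big\|_{L^4}\le C\om^k(k+1)^{3/2}L^{3/2}\ga/\sqrt N .
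\]
Summing in \eqref{eqseries}, we get $\|\xi^L\|_{L^4}\le CL^{3/2}\ga/\sqrt N$.

On the event $\La_T\le L$ we have $\xi_t(\Phi)=\xi^L$. Split according to the events $2^{j-1}\le\La_T<2^j$, $j\ge1$. By H\"older's inequality and Lemma \ref{lemdensity}(i),
\[
\|\xi_t(\Phi)\|_{L^2}\le\sum_{j\ge1}\P(\La_T\ge2^{j-1})^{1/4}\,\|\xi^{2^j}\|_{L^4}
\le\frac{C\ga}{\sqrt N}\sum_{j\ge1}2^{-2j}\,2^{3j/2}.
\]
This proves \eqref{eqnoise}.

\medskip
{\it Step 3: closing the estimate.} Apply \eqref{eqpath} to $\Phi=R_i$, multiply by $X_{t,i}$ and sum over $i$. By \eqref{eqdensity} and \eqref{eqnoise},
\[
\E\sum_iX_{t,i}\,\xi_t(R_i)\le\|\La_T\|_{L^2}\Big(\sum_ix_i^0\,\E\xi_t(R_i)^2\Big)^{1/2}\le\frac{C\ga}{\sqrt N}.
\]
Since $\E J_t\le\om NT$, it follows that
\[
\E\mathcal{E}_t\le C\int_0^t\E\mathcal{E}_s\,ds+\frac{C\ga}{\sqrt N}.
\]
Gronwall's lemma gives $\E\mathcal{E}_t\le C\ga/\sqrt N$. Inserting this and \eqref{eqnoise} into \eqref{eqpath} proves \eqref{eqmain}.
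\end{proof}

\section{Appendix}

\subsection{Notations}

We write $(f,\mu)=\int f\,d\mu$. For a function, $\|f\|$ is the sup-norm, and $\|f\|_{bLip}$ is the sum of $\|f\|$ and the Lipschitz constant for the $l_1$-distance on $\R^n$. For a signed measure, $\|\mu\|$ is the total variation norm and
\[
\|\mu\|_*=\sup\{(f,\mu):\|f\|_{bLip}\le1\}.
\]
Weakly Lipschitz means Lipschitz for $\|\cdot\|_*$. A variational derivative of $\Phi$ is a function $\Phi'(\mu,b)$ on $Z$ such that the derivative of $\Phi(\cdot,b)$ at $\mu$, in the direction of any finitely supported probability measure $\nu$, equals $(\Phi'(\mu,b),\nu-\mu)$.

\subsection{Martingales and empirical measures}

We use Bernstein's inequality in the following form \cite{vdG}. If a martingale $I$ starts at $0$, has jumps bounded by $\kappa$, and has predictable quadratic variation at most $v$, then
\begin{equation}
\label{eqbern}
\P(|I_t|\ge u)\le2\exp\Big(-\frac{u^2}{2(v+\kappa u)}\Big).
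\end{equation}

If $y_j,y_j'$ are independent uniform points of the cube $Q$, then
\[
\E\Big\|\sum_{j\le l}(\de_{y_j}-\de_{y_j'})\Big\|_*\ge c(n)\,l\rho_n(l).
\]
This follows from the central limit theorem for $n=1$, from \cite{AKT} for $n=2$, and from \cite{Du} for $n\ge3$. Inserting random signs does not change the law of the sum. So by the triangle inequality,
\begin{equation}
\label{eqakt}
\E\Big\|\sum_{j\le l}\ep_j\de_{y_j}\Big\|_*\ge\frac{c(n)}2\,l\rho_n(l).
\end{equation}

The next lemma is the argument of \cite{BL}, applied to a martingale.

\begin{lemma}
\label{lemfourier}
If $Z\subset[-1,1]^n$, the martingale in \eqref{eqchain} satisfies $\E\|M_t\|_*\le C(n,\om,T)\rho_n(N)$ for $t\le T$.
\end{lemma}

\begin{proof}
The measure $M_t$ has total mass zero, and $\|M_t\|\le2+2\om T$. For $e_k(z)=e^{ik\cdot z}$, $k\in\Z^n$, the bounds on the size and rate of the jumps give $\E|(e_k,M_t)|^2\le4\om T/N$.

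Any $f$ with $\|f\|_{bLip}\le1$ extends to a $2\pi$-periodic function with Lipschitz constant $C(n)$. Its Fourier coefficients satisfy $\sum_k|k|^2|\hat f(k)|^2\le C$. Convolution with a Gaussian of variance $\eta^2$ changes $f$ by at most $C\eta$. Applying the Cauchy--Schwarz inequality to the Fourier series of the convolution, we get
\[
\E\|M_t\|_*\le C\eta+\frac C{\sqrt N}\Big(\sum_{k\ne0}|k|^{-2}e^{-\eta^2|k|^2}\Big)^{1/2}.
\]
The sum is $O(1)$ for $n=1$, $O(\log(1/\eta))$ for $n=2$, and $O(\eta^{2-n})$ for $n\ge3$. Take $\eta=N^{-1/\max(n,2)}$.
\end{proof}

\subsection{Talagrand's functional}
\label{secgamma}

For a totally bounded metric space $(A,\varrho)$,
\[
\ga_2(A)=\inf\ \sup_{a\in A}\sum_{j\ge0}2^{j/2}\varrho(a,A_j),
\]
where the infimum is over sequences of subsets with $|A_0|=1$ and $|A_j|\le2^{2^j}$. It is at least half the diameter. All constants below are universal.

\medskip
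\noindent{\bf (T1)} A $\kappa$-Lipschitz image of $A$ has $\ga_2$ at most $\kappa\ga_2(A)$. For a product with the sum of the metrics,
\[
\ga_2(A^1\times\dots\times A^k)\le C\sqrt k\,\sum_i\ga_2(A^i).
\]
The first fact is immediate. For the second, use at level $j$ the product of the sets of level $(j-\lceil\log_2k\rceil)^+$.

\medskip
\noindent{\bf (T2)} (Generic chaining, \cite{Ta05}, \cite{Di}.) Let $I(a)$, $a\in A$, be a process with continuous paths such that
\[
\P(|I(a)-I(b)|\ge u)\le2\exp\big(-u^2/(\kappa\varrho(a,b))^2\big)
\]
for all $a\ne b$ and $u>0$. Then $\|\sup_{a,b}|I(a)-I(b)|\,\|_{L^4}\le C\kappa\ga_2(A)$.

\medskip
\noindent{\bf (T3)} (Majorizing measure theorem, \cite{Ta87}, \cite{Ta05}.) Let $A$ be a bounded subset of a Euclidean space and $g$ a standard Gaussian vector. The Gaussian width $w(A)=\E\sup_{a\in A}\langle g,a\rangle$ satisfies $c\ga_2(A)\le w(A)\le C\ga_2(A)$.

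\medskip
\noindent{\bf (T4)} (Ultrametric subsets, \cite{Ta87}; see \cite{MN} for this formulation and \cite{Ta05} for the reduction to finite sets.) For every finite $\Gamma\le\ga_2(A)$ there are a finite set $A'\subset A$ and an ultrametric $u$ on $A'$ such that $c\varrho\le u\le\varrho$ and $\ga_2(A',\varrho)\ge c\Gamma$.

\end{document}
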